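\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{A short proof of the spectral decomposition of interval matrices
with disjoint eigenvalue discs and a note on interval matrix powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hartman, Hlad\'{\i}k and \v{R}\'{\i}ha showed how to enclose spectral
decompositions of all realizations of an interval matrix whose Bauer--Fike
discs are disjoint. We derive their result, under the same assumption, from
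one inequality for an indefinite quadratic form. The proof needs neither the
Bauer--Fike theorem, nor continuity of eigenvalues, nor a fixed point
theorem. It also gives closed-form enclosures of the eigenvector matrix and
of its inverse, so no interval linear system has to be solved once the discs
are disjoint. General and symmetric interval matrices are both covered. For
matrix powers, we give a direct proof of their result that the hull of the
cube of a symmetric interval matrix is NP-hard to compute, and we show that
this persists when the discs are disjoint.
\end{abstract}

\section{Introduction}

When the entries of a matrix are known only to lie in intervals, one would
like a single factorization that accounts for all their possible values.
Hartman, Hlad\'{\i}k and \v{R}\'{\i}ha \cite{HHR} construct one from the
spectral decomposition of the midpoint matrix, assuming that certain discs
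around its eigenvalues are disjoint. This is the main result of their paper.
It is developed in the text of \cite[Section~2]{HHR}, and we state it as
Theorem~\ref{thm:main} below.

The known argument has three stages. The Bauer--Fike theorem places the
spectrum in the union of the discs. Next, each disc must be shown to hold
exactly one eigenvalue. This classical fact is used tacitly in \cite{HHR}.
Its standard proof deforms the matrix and appeals to continuity of eigenvalues
or to the argument principle; see Li and Zhang \cite{LZ} for a careful account
in the case of Gerschgorin discs. Finally, a rank argument reduces the
eigenvectors to interval linear systems, on which a solver may fail. Other
approaches to eigenvectors use contraction mappings \cite{CL}, quadratic
matrix equations \cite{KK,Stewart}, or invariant cones \cite{ST,STZ}.

In this paper, one elementary inequality replaces all three stages. It
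produces an eigenvalue in a prescribed disc together with a bound on the
eigenvector. Beyond basic linear algebra, we use only the fact that $M^m\to0$
if all eigenvalues of $M$ have modulus less than one
\cite[Theorem~5.6.12]{HJ}.

The closest earlier idea is the use of cones by Struski, Tabor and
Zgliczy\'{n}ski \cite{ST,STZ}, who locate eigenvalues and eigenvectors
together by a theory of dominating maps that covers isolated Gerschgorin
discs. Our inequality is of Stein type, and the way we extract an eigenvalue
from it comes from inertia theory \cite{Stein,Wimmer}. Eigenvector bounds of
the size ``twice the perturbation over the gap'' are also known
\cite{KK,Stewart}. Our contribution is the observation that disjointness of
the Bauer--Fike discs gives such an inequality at once, and that the whole
decomposition can be read off from it.

\subsection{Interval notation}

Bold letters stand for interval quantities. A square interval matrix with
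midpoint $A^c$ and radius $A^\Delta\ge0$ is
\[
\iv{A}=\{A\in\R^{n\times n};\ |A-A^c|\le A^\Delta\},
\]
with absolute values and inequalities taken entrywise. We assume $n\ge2$. If
$A^c$ and $A^\Delta$ are symmetric, $\iv{A}^S$ is the set of symmetric members
of $\iv{A}$. Complex intervals are closed discs
$\langle c,r\rangle=\{z\in\C;\ |z-c|\le r\}$. Of interval arithmetic we need
only that a product of interval matrices contains all products of their
members. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and
$e_k$ for the $k$-th unit vector.

\section{Spectral decomposition of an interval matrix}

The problem posed in \cite{HHR} is the following.
\begin{quotation}\noindent\slshape
Construct complex interval matrices $\iv{V}$ and $\iv{\Lambda}$, the latter
diagonal, so that every $A\in\iv{A}$ factors as $A=V\Lambda V^{-1}$ with
$V\in\iv{V}$ and $\Lambda\in\iv{\Lambda}$.
\end{quotation}
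As in \cite{HHR}, let the midpoint be diagonalizable, and put
\[
A^c=XDX^{-1},\qquad D=\diag(c_1,\dots,c_n),\qquad
r=\|X\|\,\|X^{-1}\|\,\|A^\Delta\|.
\]
\begin{quotation}\noindent\slshape
\textbf{Assumption.} No two of the discs $\langle c_k,r\rangle$ meet, that is,
$|c_j-c_k|>2r$ for $j\ne k$.
\end{quotation}
Define $\iv{\Lambda}=\diag(\langle c_1,r\rangle,\dots,\langle c_n,r\rangle)$,
and define $\iv{Y}$ by
\[
\iv{Y}_{kk}=1,\qquad
\iv{Y}_{jk}=\Big\langle 0,\frac{2r}{|c_j-c_k|}\Big\rangle\quad(j\ne k).
\]

We also recall Algorithm~1 of \cite{HHR}. Given an enclosure $\iv{\lambda}$ of
an eigenvalue, it chooses $i,j$, sets $v_j=1$ in the system
$(\iv{A}-\iv{\lambda}I)v=0$, drops the $i$-th equation, and passes the
remaining square system to a verified solver. Success means that all matrices
of the square system are nonsingular and that the returned interval vector
contains all its solutions, completed by $v_j=1$.

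\begin{theorem}\label{thm:main}
Under the Assumption, every $A\in\iv{A}$ has exactly one eigenvalue
$\lambda_k(A)$ in each disc $\langle c_k,r\rangle$, and $A=V\Lambda V^{-1}$
for some $\Lambda\in\iv{\Lambda}$ and $V\in\iv{V}$. Here, for each $k$, the
$k$-th column of $\iv{V}$ may be either of the following:
\begin{itemize}
\item[(a)] the $k$-th column of $X\iv{Y}$;
\item[(b)] the output of a successful run of the above algorithm, for any
$\iv{\lambda}$ containing $\lambda_k(A)$ for all $A\in\iv{A}$, such as
$\iv{\lambda}=\langle c_k,r\rangle$.
\end{itemize}
\end{theorem}

With choice (b) this is the result of \cite{HHR}. Choice (a) is a by-product
of our proof, and it needs nothing beyond the Assumption.

\subsection{Enclosing an eigenpair}

\begin{lemma}\label{lem:pair}
Let $D=\diag(c_1,\dots,c_n)$ and $E$ be complex matrices with $\|E\|\le r$,
and let $k$ be such that $|c_j-c_k|>2r$ for all $j\ne k$. Then $D+E$ has an
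eigenpair $(\lambda,y)$ with
\[
|\lambda-c_k|\le r,\qquad y_k=1,\qquad \|(D-c_kI)y\|\le 2r.
\]
\end{lemma}

\begin{proof}
If $r=0$, take $(c_k,e_k)$. Otherwise shift and scale so that $c_k=0$ and
$r=1$. Put
\[
B=D+E,\qquad q(x)=|x_k|^2-\sum_{j\ne k}|x_j|^2 .
\]
For $x\in\C^n$ we have $(Bx)_k=(Ex)_k$. For $j\ne k$, the identity
$c_jx_j=(Bx)_j-(Ex)_j$ gives $\frac12|c_jx_j|^2\le|(Bx)_j|^2+|(Ex)_j|^2$.
Summing, we get
\begin{equation}\label{eq:key}
q(Bx)\ \le\ \|Ex\|^2-\tfrac12\|Dx\|^2\ \le\ \|x\|^2-\tfrac12\|Dx\|^2\ \le\ q(x).
\end{equation}
The last inequality holds because $1-\frac12|c_j|^2<-1$ for $j\ne k$, and it
is strict unless $x$ is a multiple of $e_k$.

If all eigenvalues of $B$ had modulus greater than one, then $B^{-m}e_k\to0$.
This is impossible, since \eqref{eq:key} gives
$1=q(e_k)\le q(B^{-1}e_k)\le q(B^{-2}e_k)\le\cdots$. Hence $By=\lambda y$ for
some $y\ne0$ and $|\lambda|\le1$.

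If $y$ is a multiple of $e_k$, take $y=e_k$. If not, \eqref{eq:key} gives
$|\lambda|^2q(y)<q(y)$, so $q(y)>0$. We can therefore scale $y$ to have
$y_k=1$, and then $\|y\|^2<2$. Using \eqref{eq:key} once more,
$\frac12\|Dy\|^2\le\|y\|^2-|\lambda|^2q(y)<2$.
\end{proof}

\subsection{Enclosing the decomposition}

\paragraph{General case.}
It remains to apply the lemma to each disc.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A\in\iv{A}$. Since $|(A-A^c)x|\le A^\Delta|x|$ for all $x$, we have
$\|A-A^c\|\le\|A^\Delta\|$. Thus $X^{-1}AX=D+E$ with $\|E\|\le r$. For each
$k$, Lemma~\ref{lem:pair} gives an eigenvalue
$\lambda_k\in\langle c_k,r\rangle$ of $D+E$, with an eigenvector in the $k$-th
column of $\iv{Y}$. These $n$ eigenvalues are distinct. Hence they are the
whole spectrum, and the eigenvectors form a nonsingular matrix $Y\in\iv{Y}$.
Taking $V=XY$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ proves the claim
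for choice (a).

For (b), let $v$ be the $k$-th column of $V$, so that $(A-\lambda_kI)v=0$. If
$v_j=0$, the other entries of $v$ would form a nonzero null vector of a matrix
of the square system, and these matrices are nonsingular. So we may replace
$v$ by $v/v_j$, which solves the square system and thus lies in the output.
\end{proof}

To use the decomposition, one also needs $V^{-1}$. In \cite{HHR} it is
enclosed by inverting $\iv{V}$, which is impossible if $\iv{V}$ contains a
singular matrix. The lemma makes this step unnecessary. Note that its
eigenvector satisfies
\begin{equation}\label{eq:tau}
\sum_{j\ne k}|y_j|^2\le\tau_k^2,\qquad\text{where}\quad
\tau_k=\max_{j\ne k}\frac{2r}{|c_j-c_k|}<1 .
\end{equation}
The disc $\langle1,\tau_k^2\rangle$ avoids zero, so the reciprocals of its
points again form a disc. Let $\iv{T}$ be the diagonal matrix of these
reciprocal discs.

\begin{observation}\label{obs:inv}
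Under the Assumption, the matrix $V=XY$ constructed for choice (a) satisfies
$V^{-1}\in\iv{W}:=\iv{T}\,\iv{Y}^TX^{-1}$.
\end{observation}

\begin{proof}
Lemma~\ref{lem:pair} applied to $D+E^T$ gives $Z\in\iv{Y}$ with
$(D+E)^TZ=Z\Lambda$. The matrix $\Lambda$ is the same as before, because each
disc holds only one eigenvalue. For $S=Z^TY$ we have
$\Lambda S=Z^T(D+E)Y=S\Lambda$, so $S$ is diagonal. By \eqref{eq:tau} and the
Cauchy--Schwarz inequality, $|S_{kk}-1|\le\tau_k^2$. Hence $S^{-1}\in\iv{T}$,
and $V^{-1}=S^{-1}Z^TX^{-1}$.
\end{proof}

\paragraph{Symmetric case.}
For $\iv{A}^S$ one asks for real enclosures and an orthogonal factor. Keep the
Assumption and choose $X$ orthogonal, which gives the least possible radius
$r=\|A^\Delta\|$. For $A\in\iv{A}^S$, the matrix $D+E$ is real symmetric with
simple eigenvalues. Therefore $\Lambda$ and $Y$ are real and the columns of
$XY$ are orthogonal. By \eqref{eq:tau}, the squared length of the $k$-th
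column lies in $[1,1+\tau_k^2]$. After normalizing the columns we obtain
$A=Q\Lambda Q^T$ with an orthogonal matrix
\[
Q\in\iv{Q}:=X\iv{Y}\iv{N},\qquad
\iv{N}=\diag\big([(1+\tau_k^2)^{-1/2},\,1]\big)_{k=1}^n,
\]
where the discs in $\iv{Y}$ and $\iv{\Lambda}$ are intersected with $\R$. The
argument for (b) applies unchanged, with $\iv{\lambda}$ required to contain
$\lambda_k(A)$ only for $A\in\iv{A}^S$. Dividing its output by the interval of
norms of its members encloses a unit eigenvector, and this is the symmetric
enclosure of \cite{HHR}.

\begin{example}
Let $d>2$ and
\[
\iv{A}=\begin{pmatrix}0&[-1,1]\\ [-1,1]&d\end{pmatrix},\qquad
A=\begin{pmatrix}0&1\\-1&d\end{pmatrix}\in\iv{A}.
\]
With $X=I$ we have $r=1$, and the Assumption holds. The matrix $A$ has the
eigenvalue $\lambda=\frac12(d-\sqrt{d^2-4})$ in the first disc, with
eigenvector $(1,\lambda)^T$. As $d\to2$, both $\lambda$ and the radius $2/d$
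of $\iv{Y}_{21}$ tend to one. So the factor $2$ in $\iv{Y}$ cannot be replaced
by a smaller constant. At $d=2$ the discs touch and $A$ is not diagonalizable.
\end{example}

\section{Computing powers of interval matrices}

Let $[\iv{A}^m]$ be the smallest interval matrix containing $A^m$ for all
$A\in\iv{A}$, and define $[(\iv{A}^S)^m]$ likewise. Under the Assumption, the
previous section gives, for every $m\ge1$, the explicit enclosures
\[
[\iv{A}^m]\subseteq (X\iv{Y})\,\iv{\Lambda}^m\,\iv{W},\qquad
[(\iv{A}^S)^m]\subseteq\iv{Q}\,\iv{\Lambda}^m\,\iv{Q}^T .
\]
The exact hull is NP-hard to compute already for $m=3$. This was shown in
\cite{KKMN} for general interval matrices. The symmetric case was deduced in
\cite{HHR} from the NP-hardness of quadratic programming on a box. We keep the
bordered matrix of \cite{HHR} and fill it with the classical quadratic
encoding of a cut. This reduces directly from the NP-complete problem of
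deciding whether a simple graph has a cut with at least a given number of
edges \cite{GJS}.

\begin{proposition}\label{prop:hard}
It is NP-hard to compute $[(\iv{A}^S)^3]$, even if the data are integers
bounded by a polynomial in the order of the matrix and the Assumption holds.
\end{proposition}

\begin{proof}
Let $L$ be the Laplacian matrix of a graph $G$ on $n$ vertices, and let
$\iv{A}^S$ consist of the matrices
\[
A=\begin{pmatrix}L&x\\x^T&0\end{pmatrix},\qquad x\in[-1,1]^n .
\]
Then
\[
(A^3)_{n+1,n+1}=(Ae_{n+1})^TA(Ae_{n+1})=x^TLx=\sum_{\{i,j\}\in E(G)}(x_i-x_j)^2 .
\]
This convex function is maximized at a vector of signs. Its maximum is
therefore four times the size of a largest cut, which proves NP-hardness.

To meet the Assumption, add $7n\diag(1,\dots,n)$ to $L$. The function stays
convex, and it increases by the same known constant at all sign vectors. Since
$\|L\|\le2n$, Lemma~\ref{lem:pair} shows that the midpoint has an eigenvalue
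within $2n$ of each of $0,7n,\dots,7n^2$. These eigenvalues are at least $3n$
apart, whereas $2r=2\|A^\Delta\|=2\sqrt n$ for orthogonal $X$.
\end{proof}

\subsection{Discussion of the results}

The saving in Theorem~\ref{thm:main} comes from reversing a quantifier. The
Bauer--Fike theorem says that every eigenvalue lies in some disc, which leaves
the counting and the eigenvectors still to be done. Inequality \eqref{eq:key}
says that every disc contains some eigenvalue. With $n$ disjoint discs, this
settles inclusion and counting together, and the same inequality bounds the
right and left eigenvectors. In Proposition~\ref{prop:hard} the gain is
smaller: the idea is that of \cite{HHR}, and we only remove the intermediate
problem and add the restrictions on the input.

The only property of $X$, $D$ and $r$ used for Theorem~\ref{thm:main}, apart
from the Assumption, is that $\|X^{-1}AX-D\|\le r$ for all $A\in\iv{A}$. An
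approximate diagonalization of $A^c$ is thus sufficient, provided that $r$ is
increased by $\|X^{-1}A^cX-D\|$ and the discs remain disjoint. Given $X$,
$X^{-1}$, $D$ and $r$, the closed-form enclosures cost $O(n^3)$ operations.

In the experiments of \cite{HHR} with general matrices, most failures arose
when inverting $\iv{V}$. Choice (a) together with Observation~\ref{obs:inv}
cannot fail under the Assumption. We do not claim that it is always tighter
than (b). For a diagonal interval matrix, for instance, (b) finds the
eigenvectors exactly \cite{HHR}, while (a) does not when $r>0$.

\section{Conclusions}

For interval matrices with disjoint Bauer--Fike discs, the enclosures of the
eigenvalues, of the eigenvector matrix and of its inverse all follow from the
single inequality \eqref{eq:key}. It remains to compare the closed-form
enclosures numerically with those obtained from interval linear systems, in
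particular for high matrix powers.

\end{document}
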